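# Limits of Valve Optimization for Interconnected Refrigeration Systems: Food Loads and Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supermarket refrigerator must repeatedly decide which expansion valves to open. In Yang's linear model of interconnected display cases, a greedy choice of $K$ valves achieves a fraction $1-1/e$ of the best possible reduction in temperature violation. We prove that improving this factor by any constant is NP-hard, even on a square array of $n$ cases with identical hardware and a common temperature bound. The cases differ only in their measured temperatures and their food loads, which are integers between $1$ and $n$. On such arrays it is also NP-hard to approximate, within any constant, the least number of valves that meets a given tolerance. The instances have weak heat leakage, a long control interval, and exponentially small violations encoded in binary. The construction uses food to superimpose several mazes, each of which confines heat on its own time scale. Conversely, on layouts of bounded treewidth with arbitrary coefficients, we obtain a fraction $1-\varepsilon$ of the best reduction in quasi-polynomial time, up to an exponentially small additive error. One of the two results applies to every minor-closed class of layouts.

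## 1 Introduction

The display cases of a supermarket refrigerator exchange heat with their neighbors, so one expansion valve cools several cases. Yang [16] exploits this coupling in a bilevel controller. The inner problem opens at most $K$ valves to reduce the violation of the temperature bounds as much as possible. The outer problem minimizes $K$, which is proportional to power consumption, subject to a tolerance on the violation. The inner objective is monotone and submodular, so the greedy algorithm achieves the ratio $1-1/e$.

There are good reasons to expect a better ratio. The objective comes from a symmetric diffusion, every case has its own valve, and all valves are equally strong. Moreover, cases stand on a floor, and covering problems on planar graphs usually have approximation schemes.

This paper shows that $1-1/e$ is nevertheless optimal for polynomial-time algorithms unless P = NP, already on the square grid with identical hardware. It also shows that the outer problem has no constant-factor approximation there. These are worst-case statements. They use weak leakage, a long control interval, widely varying food loads and very small violations (Remark 1).

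The source of the difficulty is the food. A loaded case absorbs heat until its food reaches the air temperature, and afterwards it lets heat pass. A wall of loaded cases is therefore an obstacle only for a limited time. By varying the thickness and the load of such walls, we make thermal channels cross in the plane with negligible interference. The time integral in the objective then combines the channels into a nonplanar coverage problem.

We also determine where this obstruction ends. If the layout has bounded treewidth, as does an array with a fixed number of rows, the inner problem has a quasi-polynomial approximation scheme for all coefficient values, up to a numerical error. Every minor-closed class of layouts either contains all square grids or has bounded treewidth.

### 1.1 Related Work

The guarantees in [16] are the greedy bound of Nemhauser, Wolsey and Fisher [11] and an a posteriori bound for linearization from [17]. We know of no earlier lower bound for this model. Feige [8] proved that $1-1/e$ is optimal for maximum coverage, and Barman, Fawzi and Fermé [5] found the optimal ratios for concave coverage. These results allow arbitrary incidence relations. We start from Feige's construction, and our contribution is to realize it by heat conduction in a grid.

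Hardness results for minimal reachability [9] and data center cooling [15] are free to choose the interaction matrix. Closer to our setting, Allagan, Pereyra and Massey [1] prove APX-completeness of an equilibrium source placement problem on general graphs of maximum degree three. Like us, they separate near and far sources by the decay of a hitting probability. On planar graphs, in contrast, minimum dominating set has an approximation scheme [3], and so does its budgeted maximization version [7]. Our lower bound shows that such schemes do not extend to transient heat transfer.

Several of our tools have precedents. We treat food as a trap for a random walk, as in Bouchaud's model [6]. Our drawing is a simple case of planar routing through prescribed points [12]. Timing is used to cross signals in a majority cellular automaton in [10], by a different mechanism. Rounded monotone profiles appear in the quasi-polynomial scheme of [4].

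### 1.2 Outline

Section 2 presents the model and the two problems. Section 3 gives the lower bounds and the construction. Section 4 treats layouts of small treewidth. The proofs are in the appendices.

## 2 Interconnected Dynamics and Valve Selection

### 2.1 Display Cases

Let $\Omega$ be a set of $n\ge2$ cases. Case $i$ has air heat capacity $a_i>0$ and food heat capacity $M_i>0$, which we call its *load*. The food–air heat transfer coefficient is $k_f>0$, and the coefficient between cases $i$ and $j$ is $k_{ij}=k_{ji}\ge0$. The *layout* is the graph whose edges are the pairs with $k_{ij}>0$.

In the notation of [16], put $\gamma=k_{\rm amb-air}+k_{\rm air-evap}>0$. We measure temperatures from their equilibrium with all valves closed. We divide them by $k_{\rm air-evap}|T_{\rm evap}|$, where $T_{\rm evap}<0$ is the constant evaporation temperature. The air temperatures $x_i$ and food temperatures $z_i$ then satisfy

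$$
\begin{aligned}
a_i\dot x_i&=k_f(z_i-x_i)-\gamma x_i+\sum_j k_{ij}(x_j-x_i)-u_i,\\
M_i\dot z_i&=k_f(x_i-z_i).
\end{aligned}\tag{2.1}
$$

Here $u_i=1$ if valve $i$ is open and $u_i=0$ otherwise. The measured state is $(x(0),z(0))$.

### 2.2 Inner and Outer Problems

Let $x^X$ be the air temperature when exactly the valves in $X\subseteq\Omega$ are open during the control interval $[0,h]$. Given upper bounds $\theta_i$, define

$$
J(X)=\sum_{i}\int_0^h\big(x_i^X(t)-\theta_i\big)_+^2\,dt,\qquad V(X)=J(\emptyset)-J(X).
$$

The inner and outer problems are, respectively,

$$
V^{opt}=\max\{V(X):|X|\le K\},\qquad K^{opt}=\min\{|X|:J(X)\le\Delta\}.
$$

All data are rational numbers written in binary. Simulating the system is not a source of difficulty, as the following routine fact records.

**Lemma 1.** *For a piecewise constant rational input $u$ and a rational $t\in[0,h]$, the numbers $x_i(t)$ and $\int_0^t(x_i-\theta_i)_+^2$ can be computed within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.*

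Appendix A gives the proof.

### 2.3 Random Walk Representation

The system matrix of (2.1) generates a Markov chain with killing. A walker in the air of case $i$ moves to $j$ at rate $k_{ij}/a_i$ and is killed at rate $\gamma/a_i$. At rate $k_f/a_i$ it begins a *rest* in the food. The rest lasts an exponential time with mean $M_i/k_f$, after which the walker returns to the air of case $i$. We call time not spent resting *air time*. The path of the walker, parametrized by air time, does not depend on the loads.

Variation of constants gives

$$
x_i^X(t)=x_i^\emptyset(t)-\sum_{j\in X}g_{ij}(t),\qquad
g_{ij}(t)=\frac1{a_j}\,\mathbb E_i\big[\text{air time at $j$ during }[0,t]\big].\tag{2.2}
$$

The chain is reversible with respect to the heat capacities, so $g_{ij}=g_{ji}$. Each $g_{ij}$ is nonnegative and nondecreasing.

## 3 Lower Bounds for Square Arrays

We call an instance a *uniform array* if:

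- the layout is a full square grid;
- $a_i=k_f=1$, and $k_{ij}=1$ for all neighbors;
- all cases have the same upper bound;
- $h$ and the loads are integers in $[1,n]$, and $\gamma=1/h$.

**Theorem 1.** *Fix $C\ge1$ and $0<\varepsilon<e^{-C}$. Each of the following tasks is NP-hard on uniform arrays.*

*(a) Find $X$ with $|X|\le CK$ and $V(X)\ge(1-e^{-C}+\varepsilon)V^{opt}$.*

*(b) Given a feasible outer problem, find $X$ with $|X|\le CK^{opt}$ and $J(X)\le C\Delta$.*

Part (a) with $C=1$ says that the guarantee in [16] is optimal. Since $CK$ greedy steps achieve $1-e^{-C}$ for every positive integer $C$ [11], the greedy algorithm remains optimal when it may use extra valves. Part (b) excludes a constant-factor guarantee on power consumption in one control step, even with a relaxed tolerance.

The rest of this section describes the reduction. Appendix D completes the proof.

### 3.1 Coverage Problems and Their Drawings

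A set system is *$q$-colored* if its elements have colors in $\{1,\dots,q\}$ and no set contains two elements of the same color. We write $m$ for the number of elements. We need the following form of Feige's theorem.

**Lemma 2** (after [8]). *For all $C\ge1$ and $\delta>0$ there is a $q$ for which the following is NP-hard. Given a $q$-colored set system and $K\le\delta m$, distinguish between these cases:*

- *Yes: some $K$ sets cover all elements.*
- *No: every family of at most $CK$ sets covers at most $(1-e^{-C}+\delta)m$ elements.*

We draw elements as curves and sets as points.

**Lemma 3.** *Given a $q$-colored set system, one can construct in polynomial time, inside a box of polynomial size, a connected union $\Gamma_\alpha$ of unit edges of $\mathbb Z^2$ for each element $\alpha$, such that:*

1. *distinct curves of the same color are disjoint;*
2. *each $\Gamma_\alpha$ contains a lattice point $o_\alpha$ that lies on no other curve;*
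3. *each set $S$ has its own lattice point $p_S$, distinct from all $o_\alpha$, that lies on $\Gamma_\alpha$ for every $\alpha\in S$;*
4. *the elements whose curves contain any given lattice point either form a set of the system or number at most two.*

Both lemmas are proved in Appendix B. Curves of different colors may cross many times.

### 3.2 Food Loads

Fix $q$. Let $P$ be a large multiple of $10$ that is at least the number of lattice points in the box. In particular, $P\ge m$. Asymptotic notation in this construction refers to $P\to\infty$ with $q$ fixed, and is uniform over set systems. Put

$$
N_c=P^{2(q+1-c)}\quad(1\le c\le q+1),\qquad w=PN_1,\qquad h=w^{6q},\qquad \beta=2^{-N_1}.
$$

Let $F_0=1$, and for each color $c$ put

$$
t_c=w^{6c-3},\qquad \mu_c=w^{6c-2},\qquad \tau_c=w^{6c-1},\qquad F_c=w^{6c}.
$$

Take a square of $h^2\times h^2$ cases, so that $n=h^4$. Place the drawing in it, scaled by $4w$ and more than $2w$ away from the boundary. Distances are in the maximum norm. Write

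$$
s_\alpha=4w\,o_\alpha,\qquad j_S=4w\,p_S,\qquad d_\alpha(i)=\operatorname{dist}(i,4w\Gamma_\alpha).
$$

Let $\psi(r)$ be the probability that a walker on the infinite grid, without killing, gets farther than $r$ from its starting point before its first rest. This rational number can be computed from a linear system. The four moves and the rest all have rate one. Hence $\psi(0)=4/5$ and $\psi(r)/5\le\psi(r+1)\le4\psi(r)/5$. Let $r_c$ be the least $r$ with $\psi(r)\le\beta2^{N_c/10}$. For large $P$,

$$
\tfrac15\beta2^{N_c/10}\le\psi(r_c)\le\beta2^{N_c/10},\qquad P<r_c\le4N_1\le w/2.\tag{3.1}
$$

Each element $\alpha$, of color $c$, contributes two structures.

- Its **fence** consists of the cases with $w<d_\alpha(i)\le w+N_c$. They receive load $F_c$. A case in several fences receives the largest of their loads.
- Its **block** consists of the cases within distance $r_c$ of $s_\alpha$. The center $s_\alpha$ receives load $\mu_c$, and the others receive load $h^4$.

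Blocks meet neither fences nor other blocks (Appendix C). All remaining loads are $1$.

Up to time $\tau_c$, the fence of $\alpha$ weakens a signal by a factor exponential in $N_c$. The channel inside this fence is crossed by fences of other colors. Those of smaller color are thick but lightly loaded, so they only delay the signal. Those of larger color are heavily loaded but thin, and crossing all of them costs only $\exp(-O(PN_{c+1}))$. The blocks bring the signals of all colors to the common scale $\beta$.

To state this precisely, define the *window* of $\alpha$ by

$$
W_\alpha=Q_\alpha\times[0,\tau_c],\qquad Q_\alpha=\{i:\operatorname{dist}(i,s_\alpha)\le P\}.
$$

**Proposition 1.** *Let $P$ be large, let $\alpha$ have color $c$, and let $(i,t)\in W_\alpha$. Then:*

*(a) $\sum_{j:\,d_\alpha(j)\ge2w}g_{ij}(t)\le\beta$;*

*(b) if $\alpha\in S$ and $t\ge t_c$, then $g_{ij_S}(t)\ge\beta h$.*

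Appendix C gives the proof.

### 3.3 Measured State

Let $y_i^\alpha(t)$ be the air temperature, with all valves closed, when the food at $s_\alpha$ starts at $1$ and everything else starts at $0$. Let $\|\cdot\|_\alpha$ be the $L^2$ norm on $W_\alpha$, with counting measure on cases and Lebesgue measure on time. Choose a rational $\lambda_\alpha$ with

$$
\big|\lambda_\alpha\|y^\alpha\|_\alpha-h\big|\le1.\tag{3.2}
$$

The food at each $s_\alpha$ starts at $\beta\lambda_\alpha$, and all other temperatures start at $0$. The common upper bound is $\beta$.

With these choices, violations occur only in the windows, and each window contributes about $\omega=\beta^2h^2$. The array therefore reproduces the coverage function.

**Theorem 2.** *Fix $q$ and $\delta>0$. From a $q$-colored set system one can construct in polynomial time a uniform array, a rational $\omega>0$, and valves $j_S$ with the following properties. Each valve $j$ has a set $E_j$ of elements that either belongs to the system or has size at most two. Moreover, $|J(\emptyset)/\omega-m|\le\delta m$, and for every $X\subseteq\Omega$,*

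$$
\Big|\bigcup_{S:\,j_S\in X}S\Big|-\delta m\;\le\;\frac{V(X)}{\omega}\;\le\;\Big|\bigcup_{j\in X}E_j\Big|+\delta m.
$$

Appendix D gives the proof.

**Remark 1.** The coefficients of the array and their reciprocals are at most $n$. The violations, however, are of order $2^{-n^{\sigma}}$, up to polynomial factors, for some $\sigma=\sigma(q)>0$. The upper bound lies equally close to the closed-valve equilibrium. Thus the proof uses the binary encoding of temperatures and does not establish strong NP-hardness. It also does not address the fixed benchmark coefficients used in the simulations of [16].

## 4 An Approximation Algorithm for Small Treewidth

### 4.1 Equivalent Boundary Inputs

Seen from outside a region, its open valves act like a nondecreasing input applied at the boundary. Let $R$ and $B$ be disjoint sets of cases such that every neighbor of $R$ outside $R$ lies in $B$. For $j\in R$ and $b\in B$, let $H_{jb}(t)$ be the probability that the walker from $j$ first enters $B$ at $b$ and does so by time $t$.

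**Proposition 2.** *For every $i\notin R$, opening valve $j\in R$ has the same effect on $x_i$ as applying the inputs $u_b(t)=H_{jb}(t)$, $b\in B$.*

Appendix E gives the proof. If the boundary valves are themselves open, the total input at each of them is at least one. It can then be rounded to logarithmically many levels with a small relative error, whatever the time scales of the system.

### 4.2 Performance and Scalability

Our algorithm splits the layout recursively by small separators. It opens the separators of regions that contain many open valves. It then optimizes over the rounded boundary inputs by dynamic programming.

**Theorem 3.** *Suppose that the layout has treewidth less than $\kappa$, and let all other data be arbitrary. Given rational $\varepsilon,\eta\in(0,1)$, one can find $X$ with $|X|\le K$ and*

$$
V(X)\ge(1-\varepsilon)V^{opt}-\eta.
$$

*The running time is $\exp\big(O(\kappa\varepsilon^{-1}\log^4(n/\varepsilon))\big)$ times a polynomial in the input length and $\log(1/\eta)$.*

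This is also proved in Appendix E. Robertson and Seymour [14] showed that the graphs excluding a fixed planar minor have bounded treewidth. Theorems 1 and 3 therefore give a dichotomy.

**Corollary 1.** *Let $\mathcal G$ be a minor-closed class of graphs, and fix $0<\varepsilon<1/e$. Consider the inner problem on layouts in $\mathcal G$, allowing an additive error $\eta>0$ given in binary. If $\mathcal G$ contains all planar graphs, achieving the ratio $1-1/e+\varepsilon$ is NP-hard. Otherwise, the ratio $1-\varepsilon$ can be achieved in quasi-polynomial time.*

## 5 Conclusions

Unequal food loads suffice to make valve selection on a square grid as hard to approximate as maximum coverage. The greedy ratio is optimal there unless P = NP. Among minor-closed classes, and unless NP has quasi-polynomial algorithms, this barrier is present exactly when the class contains all planar graphs. We leave open whether the barrier persists on grids for violations of inverse polynomial size, and whether the running time in Theorem 3 can be made polynomial for fixed $\kappa$ and $\varepsilon$.

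## Appendix A: Proof of Lemma 1

The system matrix is $A=-\mathsf M^{-1}\mathsf L$, where $\mathsf M$ is the diagonal matrix of heat capacities and $\mathsf L$ is symmetric positive definite. For complex $s$ with $\operatorname{Re}s\ge0$, it follows that

$$
\|e^{As}\|\le\Lambda:=\big(\max_i\mathsf M_{ii}/\min_i\mathsf M_{ii}\big)^{1/2}.
$$

By Cauchy's estimate, the Taylor polynomial of degree $d$ at $2s>0$ approximates $e^{At}$ on $[s,2s]$ within $2^{-d}\Lambda$. Its coefficients can be computed to polynomially many bits by scaling and squaring. On $[0,1/\|A\|]$ we use the series at zero. Polynomially many dyadic intervals cover the rest of $[0,h]$.

Variation of constants now approximates $x_i$ by a piecewise polynomial of polynomial description length, with exponentially small error. We integrate the squared positive part after approximating the real roots of each piece minus $\theta_i$. ∎

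## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We repeat Feige's argument to check that the number of colors is constant.

We use the following consequence of the PCP theorem [2], its bounded-occurrence version [8], and parallel repetition [13]. A label cover instance is a biregular bipartite graph with sides $U,U'$, an alphabet for each side, and a map $f_{uv}$ from left labels to right labels for each edge. A labeling satisfies $uv$ if $f_{uv}$ maps the label of $u$ to that of $v$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges. This holds with degrees and alphabet sizes bounded in terms of $\eta$.

Choose an integer $p\ge\max\{2,1/\delta\}$ with $(1-1/p)^{Cp}\ge e^{-C}-\delta/3$. Put $B=3pC/\delta$ and $\eta=\delta/(3p^2B^2)$.

The elements are the tuples $(v,u_1,\dots,u_p,\chi)$, where $v\in U'$, each $u_i$ is a neighbor of $v$, and $\chi$ maps right labels to $\{1,\dots,p\}$. For $u\in U$ and a left label $a$, the set $S_{u,a}$ contains this tuple if $u_i=u$ and $\chi(f_{uv}(a))=i$ for some $i$. Put $K=|U|$. Then $m\ge pK$, so $K\le\delta m$.

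Each set has bounded size, and each element lies in boundedly many sets. Greedy coloring therefore makes the system $q$-colored for a constant $q$.

A satisfying labeling gives $K$ sets that cover every tuple: take $i$ to be the image under $\chi$ of the label of $v$.

Now suppose that no labeling satisfies more than a fraction $\eta$ of the edges. Given at most $CK$ sets, let $L(u)$ consist of the labels $a$ for which $S_{u,a}$ is chosen. In a uniformly random tuple, each $u_i$ is uniform on $U$. Hence $\ell=\sum_i|L(u_i)|$ has mean at most $Cp$, and some $|L(u_i)|$ exceeds $B$ with probability at most $\delta/3$.

Say that positions $i\ne i'$ *collide* if $f_{u_iv}(L(u_i))$ and $f_{u_{i'}v}(L(u_{i'}))$ intersect. Label each $u$ randomly from $L(u)$. Independently, label each $v$ by choosing a random neighbor and projecting a random member of its list. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $B^{-2}$ times the probability that two given positions collide and have lists of size at most $B$. That probability is therefore at most $B^2\eta$. Consequently, some collision occurs with probability at most $2\delta/3$.

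Without a collision, being uncovered forbids one value of $\chi$ at each of at most $\ell$ right labels. By Jensen's inequality, the uncovered fraction is at least

$$
\mathbb E(1-1/p)^{\ell}-2\delta/3\ge(1-1/p)^{Cp}-2\delta/3\ge e^{-C}-\delta.\qquad∎
$$

**Proof of Lemma 3.** List the sets as $S_1,S_2,\dots$, and number the elements of each color from $1$. Let $i_c(j)$ be the number of the element of color $c$ in $S_j$, or $0$ if there is none.

Each curve runs from left to right. In column $j(m+1)$, the $i$th curve of color $c$ has height

$$
q\big(i-i_c(j)\big)+c.
$$

These heights are distinct, and a height lies in $[1,q]$ exactly when the element belongs to $S_j$. Add the vertical segment $\{j(m+1)\}\times[1,q]$ to the curves of all elements of $S_j$. Let $p_{S_j}$ be its lowest point.

Between two consecutive such columns, all curves of one color must shift by the same amount. Give each curve one of the $m$ intermediate columns. It moves vertically there and runs horizontally elsewhere. Within a color, move the curves from the top down for an upward shift, and from the bottom up for a downward shift. Curves of the same color then stay disjoint.

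Horizontal parts of different colors have different heights modulo $q$. Hence a lattice point outside the added segments lies on at most two curves. Finally, extend each curve horizontally back to column $0$, and let $o_\alpha$ be its endpoint there. ∎

## Appendix C: Proof of Proposition 1

### C.1 Geometry

Let $\bar\imath$ be the lattice point obtained by rounding both coordinates of $i/(4w)$. A point at distance less than $1/2$ from a unit edge rounds to an endpoint of that edge. Hence

$$
d_\alpha(i)<2w\quad\Longrightarrow\quad\bar\imath\in\Gamma_\alpha.\tag{C.1}
$$

By Lemma 3, the set $\{d_\alpha<2w\}$ therefore meets no other fence of the color of $\alpha$, and no block of another element.

If $d_\alpha(i)=d>0$, some coordinate of $i$ differs from a multiple of $4w$ by exactly $d$. Consequently:

$$
\text{a case in a fence of color $c$ has a coordinate within $N_c$ of an odd multiple of $w$.}\tag{C.2}
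$$

Since $r_c\le w/2$ and $N_1<w/2$, blocks meet neither fences nor other blocks.

### C.2 Three Estimates for the Walker

In air time, moves, rests and killing are driven by independent Poisson clocks. We ignore killing in upper bounds, where it can only help. In lower bounds we account for it separately.

**Barriers.** Suppose that every path from $i$ meets each of $N$ disjoint sets of cases before it reaches a target set. Suppose also that these cases have loads at least $2t$. Then the walker from $i$ reaches the target by time $t$ with probability at most $0.9^N$.

Indeed, whenever it enters one of the $N$ sets for the first time, its next event is a rest with probability at least $1/5$. That rest exceeds $t$ with probability at least $e^{-1/2}>1/2$. The strong Markov property gives the bound.

**Prescribed paths.** The walker follows a given path of $d$ steps, making one step in each unit of time and no rests, with probability at least $e^{-5d}$. With killing the bound is $e^{-6d}$. Thus, if a path of at most $2P$ steps joins $i$ and $i'$, then

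$$
g_{i'j}(t+2P)\ge e^{-12P}g_{ij}(t)\qquad\text{for all }j,t.\tag{C.3}
$$

This applies in both directions between $s_\alpha$ and any case of $Q_\alpha$.

**Rectangles.** Consider a rectangle in the interior of the array whose sides have between $w/4$ and $2w-1$ cases. From any case in it, the path stays inside for air time $4w^2$ and ends at any prescribed case in it with probability $\Omega(w^{-6})$.

To see this, note that the two coordinates move independently. On $\{1,\dots,L-1\}$, with absorption outside, the transition probability from $a$ to $b$ at time $s=4w^2$ is

$$
\frac2L\sum_{k=1}^{L-1}\exp\Big(-4s\sin^2\frac{k\pi}{2L}\Big)\sin\frac{k\pi a}L\,\sin\frac{k\pi b}L .
$$

Here $L^2\le s\le64L^2$, so the first term is $\Omega(L^{-3})$. We have $|\sin k\phi|\le k\sin\phi$ on $[0,\pi]$, and $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$. Hence the $k$th term, for $k\ge2$, is in absolute value at most $k^2e^{\pi^2-4k^2}$ times the first. These ratios sum to less than $1/2$.

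### C.3 Proof of Part (a)

Start the walker at $s_\alpha$. Let $U$ be the air time that it spends in noncentral cases of the block before leaving the block. Then $\psi'=\mathbb E e^{-U}$ is the probability of leaving before the first noncentral rest.

With probability $4/25$, the first two events are a move and a rest. So the first rest occurs at the center with probability at most $21/25$, and such a rest restarts the walk. Therefore $\psi'\le\psi(r_c)+\frac{21}{25}\psi'$, which gives $\psi'\le\frac{25}4\psi(r_c)$.

Leaving the block by time $h$ requires that $U\le h$ and that no earlier rest exceeds $h$. In a case of load $h^4$, rests longer than $h$ begin at rate $e^{-h^{-3}}\ge1-h^{-3}$. Given a path with $U\le h$, none occurs with probability at most $2e^{-U}$. Hence the walker leaves the block by time $h$ with probability at most $13\psi(r_c)$.

To reach $\{d_\alpha\ge2w\}$, it must then visit each of the sets $\{d_\alpha=w+l\}$, $1\le l\le N_c$. Their loads are at least $F_c\ge4\tau_c$. Since $2\tau_c\le h$, the barrier estimate and (2.2) give

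$$
\sum_{j:\,d_\alpha(j)\ge2w}g_{s_\alpha j}(2\tau_c)\le13h\,\psi(r_c)\,0.9^{N_c}\le13h\,\beta\,0.97^{N_c}.
$$

The last step uses (3.1) and $0.9\cdot2^{1/10}<0.97$. By (C.3), passing to $(i,t)\in W_\alpha$ costs a factor $e^{12P}$. Since $N_c\ge P^2$ and $h$ is polynomial in $P$, the result is at most $\beta$ for large $P$. ∎

### C.4 Proof of Part (b)

Take a simple path in $4w\Gamma_\alpha$ from $s_\alpha$ to $j_S$. Mark points $\xi_0=s_\alpha,\xi_1,\dots,\xi_k=j_S$ along it at spacing $2w$. Then $k\le2P$.

For $l\ge1$, let *room* $l$ be the square of radius $w-N_{c+1}-1$ about $\xi_l$. Let room $0$ be the rectangular part of the corresponding square about $\xi_0$ that lies beyond the block on the side facing $\xi_1$. By (3.1), the rectangle estimate applies to every room. Consecutive rooms are joined by straight paths of $2N_{c+1}+2$ steps.

Every case in a room has $d_\alpha<w$. By (C.1) and the choice of room $0$, it lies in no block and in no fence of color $c$. By (C.2), it lies in no fence of larger color. Hence all loads in the rooms are at most $F_{c-1}$.

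Require the walker from $s_\alpha$ to do the following, in order.

1. It leaves the block through the side facing $\xi_1$, without resting and within air time $w$. It is then in room $0$. By symmetry, this has probability at least $(\psi(r_c)-e^{-w})/4\ge\psi(r_c)/8$.
2. It stays in each room for air time $4w^2$ and ends at the start of the straight path to the next room. It then follows that path at unit speed without resting. In the last room it ends at $j_S$.
3. It remains at $j_S$ for one unit of time without resting.

By the strong Markov property and Section C.2, these events together have probability at least

$$
\psi(r_c)\exp\big(-O(P(N_{c+1}+\log P))\big)=\psi(r_c)\,e^{-o(N_c)}.
$$

Condition on these events and on the path. The total air time is $O(Pw^2)=o(h)$, so the walker avoids killing with probability at least $1/2$. Rests occur only in rooms, at rate one, and have mean at most $F_{c-1}$. By Markov's inequality, the total elapsed time is $O(Pw^2F_{c-1})$ with probability at least $1/2$, independently of killing. Since $t_c=w^3F_{c-1}$, this time is less than $t_c-2P$ for large $P$.

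Combining this with (C.3) and (3.1), we obtain for $i\in Q_\alpha$ and $t\ge t_c$

$$
g_{ij_S}(t)\ge e^{-12P}g_{s_\alpha j_S}(t_c-2P)\ge\beta\,2^{N_c/10}e^{-o(N_c)}\ge\beta h.\qquad∎
$$

## Appendix D: Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Fix an element $\alpha$ of color $c$. The number $y_i^\alpha(t)\in[0,1]$ is the probability that the walker from $i$ is resting at $s_\alpha$ at time $t$.

*Size of the free response.* With probability bounded below by a constant, the first event of the walker from $s_\alpha$ is a rest that begins before time $1$ and lasts at least $\mu_c$. Thus $\|y^\alpha\|_\alpha^2=\Omega(\mu_c)$. Lemma 1, with upper bound zero, computes a $\lambda_\alpha$ satisfying (3.2). We have $\lambda_\alpha=O(h/\sqrt{\mu_c})$, so $\lambda_\alpha\le h$ for large $P$.

*Localization.* We claim that

$$
y_i^\alpha(t)\le h^{-2}\qquad\text{for }(i,t)\in(\Omega\times[0,h])\setminus W_\alpha.\tag{D.1}
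$$

If $i\notin Q_\alpha$, the walker must cross $P$ layers of load $h^4$ to reach $s_\alpha$. The barrier estimate gives $y_i^\alpha(t)\le0.9^P\le h^{-2}$.

Now let $\tau_c<t\le h$. By reversibility, $y_i^\alpha(t)$ equals $\mu_c$ times the probability that a walker initially resting at $s_\alpha$ is in the air of case $i$ at time $t$. Let $T$ be the first time this walker leaves the block or begins a noncentral rest. Being in the air at time $t$ requires one of three events.

- $T>\tau_c$. From any state possible before $T$, the time $T$ arrives within $3\mu_c$ with probability bounded below by a constant. Since $\tau_c=w\mu_c$, this event has probability $e^{-\Omega(w)}$.
- The walker leaves the block at time $T$. This has probability at most $(4/5)^P$.
- A rest begins at time $T$ and lasts at most $h$. This has probability at most $h^{-3}$.

Since $\mu_c\le h/w^2$, (D.1) follows.

*The violation.* We have $x^\emptyset=\beta\sum_\alpha\lambda_\alpha y^\alpha$. Outside its window, each term $\lambda_\alpha y^\alpha$ is at most $1/h\le1/m$. The windows are disjoint. Hence $v=(x^\emptyset-\beta)_+$ vanishes outside the windows, and on $W_\alpha$ it satisfies

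$$
\beta(\lambda_\alpha y^\alpha-1)\le v\le\beta\lambda_\alpha y^\alpha\le\beta h.\tag{D.2}
$$

The measure of $W_\alpha$ is at most $9P^2\tau_c\le h$. By (3.2) and (D.2),

$$
\|v\|_\alpha^2=(1+o(1))\,\omega,\qquad\omega=\beta^2h^2.
$$

Times before $t_c$ contribute at most $9P^2t_c\beta^2\lambda_\alpha^2=O(P^2/w)\,\omega=o(\omega)$ to this integral.

*The effect of the valves.* Put $G_i(t)=\sum_{j\in X}g_{ij}(t)$. The contribution of $W_\alpha$ to $V(X)$ is the integral of $v^2-(v-G)_+^2$ over $W_\alpha$. It lies between $0$ and $(1+o(1))\omega$.

If $j_S\in X$ for some $S\ni\alpha$, then Proposition 1(b) and (D.2) give $G\ge v$ on $W_\alpha$ from time $t_c$ on. The contribution is then $(1+o(1))\omega$.

Define $E_j=\{\alpha:\bar\jmath\in\Gamma_\alpha\}$, which has the required form by Lemma 3. If $\alpha\notin\bigcup_{j\in X}E_j$, then (C.1) and Proposition 1(a) give $G\le\beta$ on $W_\alpha$. The contribution is then at most $2\beta\sqrt h\,\|v\|_\alpha=o(\omega)$.

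Summing over $\alpha$ proves the stated inequalities once $P$ exceeds a constant depending on $q$ and $\delta$. The number of cases and the bit lengths of all data are polynomial in $P$, and $P$ can be taken polynomial in the size of the set system. ∎

**Proof of Theorem 1.** Apply Theorem 2 to an instance from Lemma 2, with the same $\delta$, and put $\Delta=2\delta m\omega$. We may assume that every element lies in some set, since otherwise the answer is No. Opening all valves $j_S$ then shows that the outer problem is feasible.

In the Yes case, some $K$ valves have $V\ge(1-\delta)m\omega$ and $J\le\Delta$. Hence $V^{opt}\ge(1-\delta)m\omega$ and $K^{opt}\le K$.

In the No case, let $|X|\le CK$. The sets $E_j$, $j\in X$, that do not belong to the system cover at most $2CK\le2C\delta m$ elements. Therefore

$$
V(X)\le\big(1-e^{-C}+(2C+2)\delta\big)m\omega,\qquad
J(X)\ge\big(e^{-C}-(2C+3)\delta\big)m\omega.
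$$

Choose a rational $\delta$ so small that

$$
(1-e^{-C}+\varepsilon)(1-\delta)>1-e^{-C}+(2C+3)\delta,\qquad 2C\delta<e^{-C}-(2C+3)\delta.
$$

In the Yes case, a solution of either task then has at most $CK$ valves and a value that no such set attains in the No case. The gap is a constant multiple of $m\omega$, so Lemma 1 detects it. The first inequality leaves room for an additive error $\eta=\delta m\omega$, as Corollary 1 requires. ∎

## Appendix E: Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** The walker from $j$ cannot reach $i$ without entering $B$. Symmetry, the strong Markov property and integration by parts give

$$
g_{ij}(t)=g_{ji}(t)=\sum_{b\in B}\int_0^t g_{bi}(t-s)\,dH_{jb}(s)=\sum_{b\in B}\int_0^t\dot g_{ib}(t-s)H_{jb}(s)\,ds.
$$

The last expression is the cooling of case $i$ produced by the stated inputs. ∎

**Proof of Theorem 3.** For a nonnegative time-varying input $u$, let $V_i[u]$ be the resulting reduction in $\int_0^h(x_i-\theta_i)_+^2$. This functional is monotone and concave, and $V_i[0]=0$. Also $V(X)=\sum_iV_i[\mathbf 1_X]$.

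*Regions.* Every vertex set $R$ in a graph of treewidth less than $\kappa$ has a separator $\Sigma(R)\subseteq R$ of at most $\kappa$ vertices, whose removal divides $R$ into two nonadjacent parts of size at most $2|R|/3$. We find one by enumeration.

Recursing from $\Omega$ gives a binary tree of *regions*, whose nonempty members occupy $D=O(\log n)$ levels. Let $B(R)$ be the union of the separators of the proper ancestors of $R$. It has at most $\kappa D$ members and contains all outside neighbors of $R$. Write $H^R_{jb}$ for the functions of Proposition 2 with $B=B(R)$, and put

$$
I_b^R[X]=\sum_{j\in X\cap R}H^R_{jb}.
$$

*Rounding.* Let $\zeta=\varepsilon/(8D)$ and $\rho=\zeta/n$. For each $H=H^R_{jb}$, we compute a nondecreasing step function $\widehat H$, with values in $\rho\mathbb Z_{\ge0}$, such that $H-3\rho\le\widehat H\le H$ on $[0,h]$.

Here are the details. The method of Appendix A, applied to the submatrix for $R$, evaluates $H$ from below within $\rho$. The function $H$ is nondecreasing and Lipschitz, with constant at most the largest total jump rate. For every $k\ge1$ such that $k\rho$ is at most the computed value of $H(h)$, bisection therefore finds a time $s_k$ with $k\rho\le H(s_k)<(k+2)\rho$. Let $\widehat H(t)$ be the largest $k\rho$ with $s_k\le t$, or zero if there is none.

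Define $\widehat I_b^R[X]$ by summing the functions $\widehat H^R_{jb}$ over $j\in X\cap R$.

*Promises.* A *promise* $p^R$ assigns to each $b\in B(R)$ a nondecreasing right-continuous step function $p_b^R$ that starts at zero. Its positive values have the form $\zeta(1+\varepsilon)^k\le n$ with integer $k\ge0$. It may jump only where some $\widehat H^R_{jb}$ jumps. There are $L=O(\varepsilon^{-1}\log(n/\varepsilon))$ possible values, and hence $(n/\varepsilon)^{O(\kappa DL)}$ promises for $R$.

A set $X$ *keeps* the promise if $\widehat I^R[X]\ge p^R$ pointwise. By monotonicity, it suffices to test this at the at most $\kappa DL$ jumps of $p^R$. Rounding $\widehat I^R[X]$ down to the allowed values gives a promise that $X$ keeps and that satisfies

$$
I_b^R[X]\le(1+\varepsilon)p_b^R+4\zeta.\tag{E.1}
$$

*Plans.* Put $\ell=\lceil\kappa D/\varepsilon\rceil$. A *plan* starts at the root and declares each region it reaches either *split* or *terminal*. It continues to the children of split regions, and empty regions are terminal. It also specifies a set $X$ with $|X|\le(1+\varepsilon)K$, and a promise for each child of a split region. We require that:

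- $X$ contains the separator of each split region;
- $X$ has fewer than $\ell$ valves in each terminal region;
- $X$ keeps all promises.

For a case $i$, let $\mathcal R_i$ consist of the regions that do not contain $i$ but are children of split regions containing $i$. These regions are disjoint, and there are at most $2D$ of them. Put

$$
Y_i=X\setminus\bigcup_{R\in\mathcal R_i}R,\qquad u^i=\mathbf 1_{Y_i}+\sum_{R\in\mathcal R_i}p^R.
$$

The *score* of the plan is $\sum_iV_i[u^i]$. By Proposition 2, the effect of $X$ on case $i$ equals that of the input

$$
\tilde u^i=\mathbf 1_{Y_i}+\sum_{R\in\mathcal R_i}I^R[X].
$$

Since the promises are kept, $\tilde u^i\ge u^i$. Thus $V(X)$ is at least the score.

*A plan with a high score.* Let $O$ be an optimal set of valves. Split exactly the regions with $|O\cap R|\ge\ell$, and add their separators to $O$ to obtain $X$. Each level has at most $K/\ell$ split regions, so at most $\kappa DK/\ell\le\varepsilon K$ valves are added. None is added inside a terminal region.

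Choose the promises as in (E.1). Since $B(R)\subseteq Y_i$ for every $R\in\mathcal R_i$,

$$
\tilde u^i\le(1+8D\zeta)\mathbf 1_{Y_i}+(1+\varepsilon)\sum_{R\in\mathcal R_i}p^R=(1+\varepsilon)u^i.
$$

By monotonicity and concavity, the score is at least $V(X)/(1+\varepsilon)\ge V^{opt}/(1+\varepsilon)$.

*Finding the best plan.* For each region $R$, assume that its proper ancestors are split, and build a table indexed by:

1. the promises of all children of proper ancestors of $R$;
2. the number $|X\cap R|$;
3. the contribution of $X\cap R$ to each test of the promises of $R$ and its ancestors.

An entry stores the largest value of $\sum_{i\in R}V_i[u^i]$ over partial plans inside $R$ that match the index and keep the promises of proper descendants. For $i\in R$, the input $u^i$ depends only on item 1 and this partial plan.

To make $R$ terminal, enumerate its subsets of size less than $\ell$. To split $R$, enumerate the two promises of its children and a pair of entries from their tables. Check these two promises using item 3. Then add the values, counts and test contributions of the two entries and of $\Sigma(R)$. Once the indices are fixed, the children's partial plans can be chosen independently, so this recursion is exact. At the root, take the best entry with count at most $(1+\varepsilon)K$.

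Item 1 lists at most $2D$ promises. Item 3 lists at most $\kappa D^2L$ multiples of $\rho$ in $[0,n]$. The number of operations is therefore

$$
(n/\varepsilon)^{O(\kappa D^2L)}=\exp\big(O(\kappa\varepsilon^{-1}\log^4(n/\varepsilon))\big).
$$

*Restoring the budget.* By submodularity [16], $\sum_{j\in X}\big(V(X)-V(X\setminus\{j\})\big)\le V(X)$. Deleting the least useful valve therefore retains a fraction $1-1/|X|$ of the value. Repeating this until at most $K$ valves remain retains at least a fraction $1/(1+\varepsilon)$. The final value is at least $(1+\varepsilon)^{-2}V^{opt}\ge(1-2\varepsilon)V^{opt}$.

Finally, use Lemma 1 to evaluate each $V_i$ within $\eta/(4n^2)$. The choice of the plan and each of the at most $n$ deletions then lose at most $\eta/(2n)$ more, for a total of at most $\eta$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
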